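# An Additive Approximation Scheme for the Strongest Matrix Splitting in the Basic Semidefinite Relaxation of Quadratic Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix splitting yields semidefinite relaxations of the quadratic assignment problem with $O(n^2)$ variables. Peng, Zhu, Luo and Toh asked how to find the splitting with the strongest bound. We answer this question, up to additive error, for their basic relaxation. The data $A,B$ are symmetric, $A$ has zero diagonal, and arbitrary diagonal and sum-matrix shifts of $B$ are allowed. Let $\Delta=n\|A\|\gamma(B)$, where $\gamma$ is the factorization norm. For every fixed $\varepsilon>0$, we find in polynomial time a splitting whose bound is within $\varepsilon\Delta$ of the supremum over all splittings. The running time contains a tower of exponentials of height polynomial in $1/\varepsilon$. Such a tower is unavoidable unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$: we prove that error $c_0\Delta/(\log^*n)^2$ is NP-hard to achieve, for an absolute constant $c_0>0$. It is also NP-hard to achieve a small constant error relative to the distance between the strongest bound and the mean objective value. Both hardness results hold already for sum-matrix splittings.

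**Key words.** Quadratic Assignment Problem (QAP), Semidefinite Relaxation (SDR), Matrix Splitting, Approximation Scheme, Regularity Lemma.

## 1 Introduction

Let $A,B$ be symmetric matrices of order $n\ge4$, where $A$ has zero diagonal. The quadratic assignment problem asks for
$$\min\{\operatorname{Tr}(AXBX^T): X\text{ is a permutation matrix}\}.\tag{1}$$

Exact methods for (1) depend on lower bounds. The lifted SDRs introduced in [17] are strong, but they have $O(n^4)$ variables. Much smaller models come from matrix lifting [6] and matrix splitting [12, 13]. In the latter, one writes $B$ as a difference of positive semidefinite (PSD) matrices $B_1,B_2$, possibly after a shift, and relaxes $Y_i=XB_iX^T$ to $Y_i\succeq XB_iX^T$.

The resulting bound depends on the splitting. Peng, Zhu, Luo and Toh [14] proved that removing a common PSD part of $B_1$ and $B_2$ never weakens the basic model. They then derived three schemes by minimizing a trace, found that none is always best, and left the search for the strongest splitting open. Even the non-redundant splittings form a manifold of dimension up to $n^2/4$; see [15], and [4] for undominated decompositions of quadratic functions. Moreover, the splitting and the Lagrange multipliers interact bilinearly. This separates the problem from convex reformulation methods such as [3], where one semidefinite program finds the best parameters.

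In this paper we study how closely the strongest bound $\mu^*$ can be approached. As in the theoretical part of [14], we use the basic model, without additional entrywise or row-norm cuts. Errors are measured against $\Delta=n\|A\|\gamma(B)$, defined in Section 2. If $\bar\mu$ is the mean of the objective over all permutations, then $\bar\mu-\mu^*=O(\Delta)$. The two quantities have the same order, for example, for regular graphs of fixed degree with hypercube distances (Remark 3.8).

Our first result is a polynomial-time approximation scheme. For fixed $\varepsilon$, it returns a splitting with bound at least $\mu^*-\varepsilon\Delta$ (Theorem 3.7). The competing splittings are unrestricted in rank, trace and shift. The main step shows that the bound of some nearly optimal splitting is essentially determined by averages over a bounded number of groups of locations.

Secondly, we show that the dependence on $\varepsilon$ has the right form. Our running time contains a tower of height $\varepsilon^{-O(1)}$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, every such scheme needs a tower of height $\Omega(\varepsilon^{-1/2})$, even if the tower is allowed in the exponent of the input length (Theorem 4.1 and Corollary 4.2).

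Thirdly, $\Delta$ cannot be replaced by $\bar\mu-\mu^*$ on all instances unless $\mathrm P=\mathrm{NP}$ (Theorem 4.1). The hardness proofs use diagonal shifts, which the sum-matrix splittings of [14] allow.

The additive schemes in [2, 8] concern the optimum of dense QAPs, whereas we optimize a lower bound. Our partition lemma adapts the energy-increment argument of strong and spectral regularity [1, 16]. The layers of exponentially growing complexity in our reduction are inspired by Gowers [9]; see [5] for an earlier hardness result involving $\log^*n$.

The paper is organized as follows. Section 2 describes the model and its dual. Section 3 develops the approximation scheme, and Section 4 proves the hardness results. Section 5 concludes.

We write $e$ for the all-ones vector, $E=ee^T$, $P=I-E/n$, and $\mathcal D$ for the set of doubly stochastic matrices. The spectral norm is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. A matrix $M$ is *centered* if $Me=0$. We write $M\succeq_e0$ if $PMP\succeq0$. We write $M\equiv N$ if $M-N$ is a sum-matrix $ue^T+eu^T$; thus $M\equiv PMP$ for symmetric $M$. For an index set $J$, the vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere, and $P_J=\operatorname{Diag}(e_J)-e_Je_J^T/|J|$. Finally, $\operatorname{Tow}(t)$ is a tower of $\lceil t\rceil$ twos, $\log^*$ is its inverse, and $\mathrm{len}$ is the input length.

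## 2 Matrix Splittings and Their Multipliers

**Definition 2.1.** *A splitting of $B$ is a tuple $S=(B_1,B_2,d,u)$ with*
$$B=B_1-B_2-\operatorname{Diag}(d)+ue^T+eu^T,\qquad B_1,B_2\succeq0.$$
*Its bound $\mu(S)$ is the minimum of $\langle A,Y\rangle$ subject to*
$$\begin{gathered}
Y=Y_1-Y_2-\operatorname{Diag}(Xd)+Xue^T+eu^TX^T,\qquad X\in\mathcal D,\\
Y_i\succeq XB_iX^T,\quad \operatorname{diag}Y_i=X\operatorname{diag}B_i,\quad Y_ie=XB_ie\quad(i=1,2).
\end{gathered}\tag{2}$$
*We put $\mu^*=\sup_S\mu(S)$.*

The case $d=u=0$ gives the *PSD splittings* and model (2)–(3) of [14]. The case $B_1=0$ gives the *sum-matrix splittings*, which include the one-matrix splittings. Every feasible point satisfies
$$\operatorname{diag}Y=X\operatorname{diag}B,\qquad Ye=XBe.\tag{3}$$
Replacing $(A,B)$ by $(-A,-B)$ exchanges the roles of $B_1$ and $B_2$ and preserves all bounds.

The factorization norm of $B$ and our error scale are
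$$\gamma(B)=\min\Big\{\max_j\,[B_1+B_2]_{jj}: B=B_1-B_2,\ B_i\succeq0\Big\},\qquad \Delta=n\|A\|\gamma(B).$$

In Sections 2 and 3 we assume $A,B\neq0$ and rescale them. We arrange that $1/14\le\|A\|\le1/7$ and $\gamma(B)\ge1/2$, and that we have a rational PSD splitting $S^\circ$ with $\operatorname{diag}(B_1^\circ+B_2^\circ)\le e$. This takes polynomial time and gives $\Delta=\Theta(n)$. It also gives
$$B=U\Sigma U^T,\tag{4}$$
where $\Sigma$ is a diagonal sign matrix and the rows of $U$ have length at most one.

Define
$$a=2((n-2)I+E)^{-1}Ae,\quad A_0=A-\tfrac12(ae^T+ea^T)+\operatorname{Diag}(a),\quad b=Be-\operatorname{diag}B.$$
Then $A_0$ is centered and has zero diagonal. Also $\|a\|_2\le4\|A\|/\sqrt n\le n^{-1/2}$, $\|A_0\|\le7\|A\|\le1$, and $\|b\|_\infty\le n$. By (3),
$$\langle A,Y\rangle=a^TXb+\langle A_0,Y_1-Y_2\rangle,\qquad |a^TXb|\le n.$$

Put $A_1=A_0$ and $A_2=-A_0$. A *multiplier* is a pair of vectors $s=(s_1,s_2)$ such that
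$$M_i:=\operatorname{Diag}(s_i)+A_i\succeq_e0\qquad(i=1,2).$$
Write $\bar s_i=e^Ts_i/n$ and
$$\ell(s,S,X)=a^TXb+\sum_{i=1}^2\big(\langle M_i,XB_iX^T\rangle-s_i^TX\operatorname{diag}B_i\big),\qquad
\varphi(s,S)=\min_{X\in\mathcal D}\ell(s,S,X).$$
The minimization is a convex quadratic program. The function $\varphi$ is concave in $s$ and in $S$ separately.

We also use these formulas for arbitrary symmetric $B_1,B_2$. Adding a sum-matrix to $B_i$ does not change $\ell$, so $B_i$ can always be replaced by $PB_iP$. The coefficient of $s_i$ in $\ell$ is $-v_i$, where
$$v_i=X\operatorname{diag}B_i-\operatorname{diag}(XB_iX^T).$$
For $B_i\succeq0$ we have
$$v_i\ge0,\qquad e^Tv_i\le\operatorname{Tr}B_i.\tag{5}$$

**Lemma 2.2.** *For every splitting, $\mu(S)=\sup_s\varphi(s,S)$, where $s$ ranges over the multipliers.*

*Proof.* In (2), dualize the diagonal constraints but retain their consequence $\operatorname{Tr}Y_i=\operatorname{Tr}B_i$. The remaining set is convex and compact, so the minimax theorem applies. The Lagrangian is $\ell(s,S,X)+\sum_i\langle M_i,Z_i\rangle$, where $Z_i=Y_i-XB_iX^T$ ranges over the centered PSD matrices of trace $e^Tv_i$. For a multiplier, it is at least $\varphi(s,S)$.

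For an arbitrary pair $s$, adding a multiple of $e$ to $s_i$ leaves the Lagrangian unchanged. Choose this multiple so that the least eigenvalue of the form $M_i$ on $e^\perp$ is zero. The new pair is a multiplier, and the minimum of the Lagrangian is exactly its value $\varphi$. □

**Lemma 2.3.** *Let $s$ be a multiplier.*

*(a) We have $\bar s_i\ge0$, $s_i\ge-\bar s_ie/(n-2)$, $\|s_i\|_1\le2n\bar s_i$ and $\|A_0\|\le3n\bar s_i$.*

*(b) Adding $F\succeq0$ to $B_i$ lowers $\ell$ by at most $2|s_i|^TX(I+E/n)\operatorname{diag}F$. This is at most $4\|s_i\|_p\|\operatorname{diag}F\|_q$ whenever $1/p+1/q=1$.*

*(c) Subtracting a nonnegative diagonal matrix from $B_i$ does not lower $\ell$.*

*(d) We have $\varphi(s,S)\le\bar\mu-\sum_i\bar s_i\operatorname{Tr}(PB_iP)$.*

*(e) We have $\mu(S^\circ)\ge\mu^*-16n(\bar s_1+\bar s_2)$ and $\mu^*\ge-17n$.*

*Proof.* (a) Testing $M_i$ on the $k$-th column of $P$ gives $(n-2)[s_i]_k+\bar s_i\ge0$. This implies the first three claims. The last follows from $A_i=PM_iP-P\operatorname{Diag}(s_i)P$ and $\operatorname{Tr}(PM_iP)=(n-1)\bar s_i$.

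(b) Replace $F$ by $PFP$. Its contribution to the quadratic term is nonnegative, and $\operatorname{diag}(PFP)\le2(I+E/n)\operatorname{diag}F$. Doubly stochastic matrices are contractions in every $q$-norm.

(c) The function $x^TM_ix-s_i^Tx$ is convex on the probability simplex and vanishes at its vertices. It is therefore nonpositive at each column of $X$.

(d) Take $X=E/n$. The mean of $\langle A_0,XBX^T\rangle$ over permutations is zero, so $\bar\mu=a^TEb/n$.

(e) Let $\lambda=\min_{X\in\mathcal D}a^TXb$. By (a) and (b), $\varphi(s,S^\circ)\ge\lambda-8n(\bar s_1+\bar s_2)$. For a permutation $X$ attaining $\lambda$, the condition $M_{3-i}\succeq_e0$ gives
$$\langle A_i,XPB_i^\circ PX^T\rangle\le4\|s_{3-i}\|_1.$$
Thus the optimum of (1), and hence $\mu^*$, is at most $\lambda+8n(\bar s_1+\bar s_2)$. For the second claim, use $s=(e,e)$. □

## 3 An Approximation Scheme based on Tame Splittings

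Given a good multiplier, one can find a good splitting by concave maximization. We shall therefore construct a short list that contains a good multiplier.

Fix $0<\varepsilon\le1/2$. It suffices to achieve error $O(\varepsilon n)$, where all implied constants are absolute. By Lemma 2.3(e), $S^\circ$ already does so unless the following holds.

**Assumption 3.1.** *Every multiplier satisfies $\bar s_1+\bar s_2>\varepsilon$.*

### 3.1 Bounding the multipliers

The next lemma clips large diagonal entries. Its proof is in Appendix 1.

**Lemma 3.2.** *Let $N$ be symmetric with $\|N\|\le\nu$. Suppose that $\operatorname{Diag}(t)+N\succeq_e0$ and $\|t\|_1\le nm$, where $m>0$. For $0<\theta\le1$, put*
$$\kappa=\frac{9(\nu+2m)^2}{4\theta m},\qquad t'=\min(t,\kappa e)+\theta me.$$
*Then $\operatorname{Diag}(t')+N\succeq_e0$, $\|t'\|_1\le2nm$ and $\|t'\|_\infty\le2\kappa$.*

**Lemma 3.3.** *Suppose that Assumption 3.1 holds, and let $K$ be a sufficiently large absolute multiple of $\varepsilon^{-2}$. After possibly negating both $A$ and $B$, there are a multiplier $s$, a splitting $S$ with centered $B_1,B_2$, and a number $1\le\tau\le Kn$ such that $\varphi(s,S)\ge\mu^*-O(\varepsilon n)$ and*
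$$\|s_1\|_2\le K\sqrt n,\quad \|s_2\|_\infty\le K,\quad \operatorname{Tr}B_2\le Kn,\quad \|d\|_1\le\tau n,\quad \tau\|s_1\|_1\le Kn.\tag{6}$$
*If $n\ge2+1/\varepsilon$, then also $s_1,s_2\ge0$.*

*Proof.* Start with centered $B_i$ and $\varphi(s,S)\ge\mu^*-\varepsilon n$. Lemma 2.3(d),(e) give
$$\bar s_i\operatorname{Tr}B_i\le19n.\tag{7}$$

If $\bar s_i>1/\varepsilon$, replace $s_i$ by $e$. To estimate the loss, write $X=\sum_j\lambda_jX_j$ as a convex combination of permutations. As in the proof of [14, Theorem 2.5], the matrix $Z=\sum_j\lambda_j(X_j-X)B_i(X_j-X)^T$ is centered and PSD, with diagonal $v_i$. Hence $s_i^Tv_i\ge-\langle A_i,Z\rangle\ge-\operatorname{Tr}B_i$. The loss is at most $2\operatorname{Tr}B_i\le38\varepsilon n$, and (7) persists. So we may assume $\bar s_i\le1/\varepsilon$.

By Assumption 3.1 and symmetry, we may assume $\bar s_2>\varepsilon/2$. Then $\operatorname{Tr}B_2=O(n/\varepsilon)$. Applying the assumption to $(\|A_0\|e,\|A_0\|e)$ gives $\|A_0\|>\varepsilon/2$, so $\bar s_1\ge\varepsilon/(6n)$.

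We have $B_1-B_2=P(B+\operatorname{Diag}(d))P$. The diagonal of $P\operatorname{Diag}(d)P$ is $(1-2/n)d+(e^Td/n^2)e$, whose $1$-norm is at least $\|d\|_1/4$. Therefore
$$\|d\|_1\le4(\operatorname{Tr}B_1+\operatorname{Tr}B_2+4n)\le\tau n$$
for some $\tau\ge1$ with $\tau=O(1/\bar s_1+1/\varepsilon)$.

Finally, apply Lemma 3.2 to each $s_i$ with $\nu=1$, $m=2\bar s_i$ and $\theta=\varepsilon$. By (5) and (7), the loss is $O(\varepsilon n)$. The new vector has $1$-norm at most $4n\bar s_i$ and maximum norm $O((1+\bar s_i)^2/(\varepsilon\bar s_i))$. Their product is $O(n/\varepsilon^3)$, and (6) follows. Nonnegativity follows from Lemma 2.3(a). □

From now on, $\Lambda$ denotes the convex set of multipliers with $\|s_1\|_2,\|s_2\|_2\le K\sqrt n$.

### 3.2 Tame splittings

Call a splitting *$R$-tame* if $\operatorname{diag}B_2\le Re$ and $d=2^hy$, where $h$ is an integer with $1/R\le2^h\le Rn$ and $y$ is an integer vector with $\|y\|_\infty\le R$. Thus the shift may be large, but it takes few values.

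**Lemma 3.4.** *In the setting of Lemma 3.3, there are $s\in\Lambda$ and an $R$-tame splitting $S$ with $\varphi(s,S)\ge\mu^*-O(\varepsilon n)$. Here $R=\varepsilon^{-O(1)}$ depends only on $\varepsilon$.*

*Proof.* We keep the multiplier of Lemma 3.3 and modify the splitting in three steps.

*Step 1: clipping the shift.* We have $B_1\equiv\operatorname{Diag}(d)+B+B_2$ and $\|B+B_2\|\le(K+1)n$. Apply Lemma 3.2 to $d$ with $m=\tau$ and $\theta=\varepsilon/K$. With the new $d$, set $B_1=P(\operatorname{Diag}(d)+B+B_2)P$. By Lemma 2.3(b),(c), the loss is at most $4\theta\tau\|s_1\|_1\le4\varepsilon n$. Now
$$\|d\|_1\le2\tau n,\qquad \|d\|_2^2\le\|d\|_1\|d\|_\infty=O(K^4n^3).\tag{8}$$

*Step 2: removing heavy locations.* Put $\eta=(\varepsilon/K^5)^4$ and $n_0=K^2/(\eta^2\varepsilon)$. We show that we can arrange
$$\|\operatorname{diag}B_2\|_\infty+\|d\|_\infty/\tau\le\varepsilon^{-O(1)}.\tag{9}$$
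For $n<n_0$ this already holds. Let $n\ge n_0$, so that $s_i\ge0$.

Let $H$ consist of the indices with $|d_j|>2\tau/\eta$ or $[B_2]_{jj}>K/\eta$, and let $J$ be its complement. Then $\delta:=|H|/n\le2\eta$. The symmetric matrix
$$\Theta=(1-\delta)P_J+E/n$$
equals $(1-\delta)I$ on $J\times J$, and all its other entries are $1/n$. So it is doubly stochastic.

Put $B_i'=\Theta B_i\Theta$. Convexity gives $\operatorname{diag}B_i'\le\Theta\operatorname{diag}B_i$. Also $\|\Theta b-b\|_2=O(\sqrt\eta\,n^{3/2})$. Consequently, for every $X\in\mathcal D$,
$$\ell(s,(B_1',B_2'),X)\ge\ell(s,S,X\Theta)-O(\sqrt\eta\,n).\tag{10}$$

We next correct $(B_1',B_2')$ to a splitting of $B$. Define
$$d'=(1-\delta)^2d_J,\qquad z=-\frac{d'}{|J|}+\frac{e^Td'}{2|J|^2}e_J.$$
Then $\|z\|_2^2=O(K^4n)$ by (8), and $\|z\|_\infty=O(\tau/(\eta n))$. Since $P\Theta=\Theta P=(1-\delta)P_J$,
$$B_1'-B_2'\equiv\Theta B\Theta+\operatorname{Diag}(d')+ze_J^T+e_Jz^T\equiv B+\operatorname{Diag}(d')-F,$$
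where $F=B-\Theta B\Theta+ze_H^T+e_Hz^T$. By (4), $F=\frac12(GV^T+VG^T)$ for
$$G=[(U+\Theta U)\Sigma,\ 2z],\qquad V=[U-\Theta U,\ e_H].$$
Thus $F=F_1-F_2$, where
$$F_{1,2}=\tfrac14(\eta^{1/8}G\pm\eta^{-1/8}V)(\eta^{1/8}G\pm\eta^{-1/8}V)^T\succeq0.$$
The matrices $B_i'+F_i$ define a splitting of $B$ with shift $d'$.

The rows of $V$ have length $O(\eta)$ on $J$ and $O(1)$ on $H$. Hence $\operatorname{diag}F_i\le f+g$, where
$$f=O(\eta^{1/4})e+O(\eta^{-1/4})e_H,\qquad g_j=O(\eta^{1/4})z_j^2.$$
We estimate the two contributions to the loss in Lemma 2.3(b) separately. That of $f$ is $O(\|s_i\|_2\|f\|_2)=O(K\eta^{1/4}n)$. That of $g$ is
$$O(\|s_2\|_\infty\|g\|_1)=O(K^5\eta^{1/4}n)\quad(i=2),\qquad
O(\|s_1\|_1\|g\|_\infty)=O(K^2/\eta^2)\quad(i=1).$$
All are $O(\varepsilon n)$. Together with (10), this bounds the loss in Step 2. The new splitting satisfies (9), because $\operatorname{diag}B_2'\le(K/\eta+K)e$, $\|z\|_\infty=O(K/\eta)$ and $\|d'\|_\infty\le2\tau/\eta$.

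*Step 3: rounding.* Choose $2^h\in(\varepsilon\tau/(2K),\varepsilon\tau/K]$. Round the shift up to multiples of $2^h$, and add the same diagonal increment to $B_1$. By Lemma 2.3(b) and (6), the loss is at most $4\varepsilon n$. By (9), the result is $R$-tame. □

### 3.3 Grouping the locations

For a partition of $\{1,\dots,n\}$, let $Q\in\mathcal D$ be the orthogonal projection that averages a vector over each part.

**Lemma 3.5.** *Let $V$ have $n$ rows, each of length at most $r\ge1$. Let $\Sigma_1,\Sigma_2$ be square matrices of compatible size, let $\mathcal P_0$ be a partition with $k_0$ parts, and let $0<\zeta\le1/2$. There are a refinement of $\mathcal P_0$ and an orthogonal projection $\Pi$ such that*
$$QV\Sigma_i\Pi=QV\Sigma_i\quad(i=1,2),\qquad \|(I-Q)V\Pi\|_F\le2\zeta\sqrt n.$$
*The refinement has at most $\operatorname{Tow}((k_0r/\zeta)^{O(1)})$ parts, and all but at most $k_0$ of them have equal size.*

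*Proof.* Start with $\Pi_0=0$. Given $\Pi_h$, divide the parts of $\mathcal P_0$ into clusters so that the rows of $V\Pi_h$ in each cluster lie in a ball of radius $\zeta$. This needs $k'\le k_0(3r/\zeta)^{\operatorname{rank}\Pi_h}$ clusters.

Cut each cluster into pieces of size $\lceil\zeta^2n/(r^2k')\rceil$. At most $\zeta^2n/r^2$ indices are left over; merge these within each part of $\mathcal P_0$. The resulting partition has at most $k_0+k'r^2/\zeta^2$ parts. Its projection $Q_h$ satisfies
$$\|(I-Q_h)V\Pi_h\|_F^2\le2\zeta^2n.$$
Let $\Pi_{h+1}$ project onto the span of the range of $\Pi_h$ and the rows of $Q_hV\Sigma_1$ and $Q_hV\Sigma_2$. The rank grows by at most twice the number of parts.

Since $\sum_h\|V(\Pi_{h+1}-\Pi_h)\|_F^2\le r^2n$, some term with $h\le r^2/\zeta^2$ is at most $\zeta^2n$. Take $Q=Q_h$ and $\Pi=\Pi_{h+1}$. □

**Proposition 3.6.** *Let $S$ be $R$-tame, with $R=\varepsilon^{-O(1)}$. There is a partition into at most $\operatorname{Tow}(\varepsilon^{-O(1)})$ parts, all but $\varepsilon^{-O(1)}$ of equal size, such that $d$ is constant on each part and*
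$$\ell(s,S,XQ)\le\ell(s,S,X)+O(\varepsilon n)\qquad(s\in\Lambda,\ X\in\mathcal D).$$

*Proof.* Put $N_1=B+B_2$ and $N_2=B_2$. In $\ell$ we may replace $B_1,B_2$ by
$$G_1=N_1+\operatorname{Diag}(d),\qquad G_2=N_2,$$
and both satisfy $G_i\succeq_e0$. Write $N_i=V\Sigma_iV^T$, where $V=[U,B_2^{1/2}]$ and $\|\Sigma_i\|\le1$. The rows of $V$ have length at most $r=\sqrt{R+1}$.

Choose $\mathcal P_0$ so that, on each part, $d$ is constant and the vectors $b/n$, $\operatorname{diag}N_1$, $\operatorname{diag}N_2$ vary by at most $\varepsilon/K$. This needs $\varepsilon^{-O(1)}$ parts. Apply Lemma 3.5 with $\zeta=\varepsilon/(Kr)$.

Since $\|a\|_1\le1$ and $\|s_i\|_1\le Kn$, replacing $X$ by $XQ$ changes the linear terms by $O(\varepsilon n)$. For the quadratic terms,
$$\langle M_i,X(G_i-QG_iQ)X^T\rangle=\langle M_i,X(I-Q)G_i(I-Q)X^T\rangle+2\langle M_i,XQG_i(I-Q)X^T\rangle.$$
The first term on the right is nonnegative, since it pairs $M_i$ with a centered PSD matrix. As $\operatorname{Diag}(d)$ commutes with $Q$, we have $QG_i(I-Q)=(QV\Sigma_i)((I-Q)V\Pi)^T$. So the second term has absolute value at most
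$$2\|M_iXQV\Sigma_i\|_F\,\|(I-Q)V\Pi\|_F\le2(K+1)r\sqrt n\cdot2\zeta\sqrt n=O(\varepsilon n).\qquad\square$$

### 3.4 The algorithm

**Theorem 3.7.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given rational symmetric $A,B$ with $\operatorname{diag}A=0$, and rational $0<\varepsilon\le1/2$, it returns a rational splitting $S$ with*
$$\mu(S)\ge\mu^*-\varepsilon\Delta$$
*in time $\operatorname{Tow}(\varepsilon^{-C})\cdot\mathrm{len}^{\varepsilon^{-C}}$. The same holds if both the output and the supremum are restricted to PSD splittings.*

*Proof.* Consider a tame splitting $S$ and its partition from Proposition 3.6, with part sizes $n_1,\dots,n_k$. Sum the columns of $X$ over each part to obtain an $n\times k$ matrix $W$. It ranges over
$$\mathcal W=\{W\ge0: We=e,\ W^Te=(n_1,\dots,n_k)^T\}.$$
Then $\ell(s,S,XQ)$ equals
$$a^TW\hat b+\sum_i\big(\langle M_i,W\hat G_iW^T\rangle-s_i^TW\hat t_i\big).\tag{11}$$
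Here $\hat b$ and $\hat t_i$ list the averages of $b$ and $\operatorname{diag}G_i$ over parts. The matrix $\hat G_i\succeq_e0$ lists the averages of $G_i$ over pairs of parts.

If $d$ has value $d_j$ on part $j$, it contributes $d_j$ to $[\hat t_1]_j$ and $d_j/n_j$ to $[\hat G_1]_{jj}$. Keep these contributions exactly. The remaining entries of $\hat t_i$ and $\hat G_i$, and those of $\hat b/n$, have absolute value at most $R+1$. Round them symmetrically to multiples of $\omega=\varepsilon/(Kk)$, and add $k\omega I$ to $\hat G_i$ to preserve $\hat G_i\succeq_e0$. For $s\in\Lambda$, this changes (11) by $O(\varepsilon n)$, because $\|M_iW\|_F\|W\|_F\le(K+1)n$.

Call any list of sizes and rounded data of this form, with $\hat G_i\succeq_e0$, a *template*. All but $\varepsilon^{-O(1)}$ of the sizes are equal, and the unit $2^h$ has $O(\log(Rn))$ possible values. Thus the templates can be enumerated in time $\operatorname{Tow}(\varepsilon^{-O(1)})\,n^{\varepsilon^{-O(1)}}$.

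For a template $T$, let $\varphi_T(s)$ be the minimum of (11) over $\mathcal W$. By Proposition 3.6, every tame $S$ has a template with
$$|\varphi_T(s)-\varphi(s,S)|=O(\varepsilon n)\qquad\text{for all }s\in\Lambda.\tag{12}$$

The algorithm first minimizes $\bar s_1+\bar s_2$ over multipliers to accuracy $\varepsilon$. If it finds a value at most $2\varepsilon$, it returns $S^\circ$. Otherwise Assumption 3.1 holds. It then performs the following steps for every template $T$, for both $(A,B)$ and $(-A,-B)$.

1. Find $s_T\in\Lambda$ that maximizes $\varphi_T$ to within $\varepsilon n$.
2. Find a splitting $S_T$ that maximizes $\varphi(s_T,\cdot)$ to within $\varepsilon n$, subject to
$$B_2\succeq0,\quad B_1=P(B+B_2+\operatorname{Diag}(d))P\succeq0,\quad \operatorname{diag}B_2\le Re,\quad\|d\|_\infty\le R^2n.$$

It returns the splitting with the largest value $\varphi(s_T,S_T)$.

Each step maximizes a concave function that can be evaluated by convex quadratic programming. The feasible sets are explicitly bounded. Taking $K,R\ge3$, they have the interior points $s=(2e,2e)$ and $(B_2,d)=(B_2^\circ+I,0)$. The ellipsoid method [10] therefore carries out each step in polynomial time.

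Now take $(s,S)$ from Lemma 3.4 and its template $T$ from (12). In the chain
$$\mu(S_T),\quad\varphi(s_T,S_T),\quad\varphi(s_T,S),\quad\varphi_T(s_T),\quad\varphi_T(s),\quad\varphi(s,S),\quad\mu^*,$$
each term is at least the next minus $O(\varepsilon n)$. Templates that arise from no splitting do no harm, since $\mu(S_T)\ge\varphi(s_T,S_T)$ always holds. Rescaling $\varepsilon$ proves the first claim.

For PSD splittings, impose $d=0$ throughout and omit Steps 1 and 3 of Lemma 3.4. Step 2 preserves $d=0$. At the end, absorb $ue^T+eu^T$ by adding $\frac12(\beta u\pm e/\beta)(\beta u\pm e/\beta)^T$ to $B_1$ and $B_2$ respectively. Both additions are $\equiv\frac12\beta^2uu^T$, so the loss is at most $\varepsilon n$ for a small rational $\beta$ of polynomial length. □

**Remark 3.8.** Let $\alpha$ be the least value of $\min(\bar s_1,\bar s_2)$ over multipliers. Let $t_{\min}$ be the infimum of $\operatorname{Tr}(B_1+B_2)$ over splittings. Lemmas 2.2 and 2.3(d) give $\bar\mu-\mu^*\ge\alpha t_{\min}$, regardless of scaling. On any class with $\alpha t_{\min}=\Omega(\Delta)$, Theorem 3.7 therefore achieves relative error $\varepsilon(\bar\mu-\mu^*)$.

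For example, let $A$ be the adjacency matrix of a $D$-regular graph. Testing $M_i$ against $P(DI\mp A)P$ gives $\alpha\ge1-D/(n-1)$. Let $B$ be the distance matrix of the $r$-cube. Then $\gamma(B)\le r$ and $PBP=-\frac n2\Pi$ for a projection $\Pi$ of rank $r$. Pairing a splitting with $\Pi-rP/(n-1)$, which is centered with zero diagonal, gives $t_{\min}\ge(1-o(1))nr/2$. Hence $\bar\mu-\mu^*=\Theta(\Delta)$ for fixed $D$.

## 4 Hardness of Approximating the Strongest Splitting

In this section we drop the normalization of Section 2.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that, for rational symmetric $A,B$ with $\operatorname{diag}A=0$, it is NP-hard to approximate $\mu^*$ to within either of the errors*
$$\text{(i)}\ \ \frac{c_0\Delta}{(\log^*n)^2},\qquad\qquad\text{(ii)}\ \ c_0(\bar\mu-\mu^*).$$
*Both statements remain true if the supremum is restricted to sum-matrix splittings.*

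**Corollary 4.2.** *There is $c_1>0$ with the following property. If an algorithm always returns a splitting with $\mu(S)\ge\mu^*-\varepsilon\Delta$ in time $\mathrm{len}^{O(\operatorname{Tow}(c_1/\sqrt\varepsilon))}$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. If it does so in time $\operatorname{Tow}(c_1/\sqrt\varepsilon)\,\mathrm{len}^{O(1)}$, then $\mathrm P=\mathrm{NP}$.*

*Proof.* Take $c_1=\sqrt{c_0}/3$ and $\varepsilon=c_0/(2(\log^*n)^2)$. The tower is then at most $\log\log n$ for large $n$. Run the algorithm, solve (2) for its output to accuracy $\varepsilon\Delta$, and apply Theorem 4.1(i). □

We reduce from the following result of Feige [7, Proposition 2.1.2]. Consider formulas with three distinct variables in each clause and five occurrences of each variable. For some constant $\rho>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\rho$ fraction of the clauses.

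The instance has two components. The first forces $X$ to respect a fine partition of the indices. The second makes the choice of a splitting encode a truth assignment.

### 4.1 Forcing the assignment matrix

Let $k^*\ge3$ be least such that $2^{2^{k^*}}$ is at least three times the number of clauses. Define
$$k_1=2,\qquad k_{h+1}=\min\{k^*,\ k_h+2^{k_h-1}-1\},$$
stopping when $k_{L+1}=k^*$. Put $q_h=2^{2^{k_h}}$ and $t_h=2^{1+k_{h+1}-k_h}$. Then
$$q_1=16,\qquad 4\le t_h\le\sqrt{q_h},\qquad q_h^{t_h}=q_{h+1}^2.$$
Fix an even constant $w\ge72/\rho$, and set
$$\kappa=2q_{L+1}^2,\qquad p=4w\kappa,\qquad m=\kappa p,\qquad n=(L+1)m.$$
The order $n$ is polynomial in the size of the formula, $L=O(\log^*n)$, and $L\kappa=o(m)$.

Divide the indices into layers $0,\dots,L$, each of size $m$. Divide layer $h$ into equal *cells*, labelled by a point of $\mathbb F_{q_{h+1}}^2$ and a sign. The last layer has $\kappa$ cells of size $p$, and all cell sizes are multiples of $p$. For $h\ge1$, fix a bijection between the point labels of layer $h$ and the polynomials over $\mathbb F_{q_h}$ of degree less than $t_h$.

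For $q=q_h$, associate vectors in $\mathbb R^{q^2}$ to the points $(x,y)\in\mathbb F_q^2$ and to these polynomials $\psi$:
$$o(x,y)=\mathbf 1_{(x,y)}-\frac1q\sum_{y'}\mathbf 1_{(x,y')},\qquad o(\psi)=\frac1{\sqrt q}\sum_xo(x,\psi(x)).$$
Here $\mathbf 1_{(x,y)}$ is a standard basis vector. All these vectors have squared length $\nu_h=1-1/q_h$. Two polynomials that agree at $j$ arguments give inner product $(j-1)/q$, and $j<t_h$ if they are distinct. It follows that vectors with different labels, of either kind, have inner product at most $\theta_h=q_h^{-1/2}$ in absolute value.

Let $\Pi_h=\sum_{x,y}o(x,y)o(x,y)^T$, which is an orthogonal projection. The values of a random polynomial are uniform and pairwise independent. So both kinds of vectors have mean zero and second moment $\Pi_h/q_h^2$.

For $1\le h\le L$, define two $n\times q_h^2$ matrices. A row of $U_h$ in layer $h-1$ is the vector of its point label. A row of $V_h$ in layer $h$ is its sign times the vector of its polynomial. All other rows are zero. Then
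$$U_h^TU_h=V_h^TV_h=\frac m{q_h^2}\Pi_h.$$
The column spaces of these $2L$ matrices are orthogonal to $e$ and to one another. Indeed, only $U_{h+1}$ and $V_h$ share a layer, and there the signs cancel. Put
$$A^{\rm pin}=\sum_h\frac{q_h^2}m(U_h-V_h)(U_h-V_h)^T,\qquad B^{\rm pin}=\sum_h(U_h+V_h)(U_h+V_h)^T.$$
These matrices are rational, centered, PSD and constant on each pair of cells. They satisfy
$$A^{\rm pin}B^{\rm pin}=0,\quad\|A^{\rm pin}\|=2,\quad\operatorname{Tr}A^{\rm pin}\le\kappa,\quad\operatorname{diag}B^{\rm pin}\le2e.$$

For $X\in\mathcal D$, let $r_h$ be the sum of $X_{kj}$ over all $k$ in layer $h$ and all $j$ outside the cell of $k$. Put $\Phi=\langle A^{\rm pin},XB^{\rm pin}X^T\rangle$.

**Lemma 4.3.** *For every $X\in\mathcal D$, we have $r_L\le3r_0+6\sqrt{Lm\Phi}$.*

*Proof.* Let $T_h=\operatorname{Tr}((U_h-V_h)^TX(U_h+V_h))$. The matrix inside the trace has order $q_h^2$. Hence
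$$\Phi\ge\sum_h\frac{q_h^2}m\|(U_h-V_h)^TX(U_h+V_h)\|_F^2\ge\frac1m\sum_hT_h^2.$$
The rows in layer $h-1$ contribute at least $\nu_hm-(\nu_h+\theta_h)r_{h-1}$ to $T_h$. Those in layer $h$ contribute at least $-\nu_hm+(\nu_h-\theta_h)r_h$. Since $\nu_h-\theta_h\ge11/16$,
$$r_h\le(1+3\theta_h)r_{h-1}+2|T_h|.$$
As $\sum_h\theta_h<1/3$, we obtain $r_L\le3r_0+6\sum_h|T_h|$. The Cauchy–Schwarz inequality finishes the proof. □

### 4.2 Encoding a formula

Take disjoint copies of the formula so that the number of clauses lies between $\kappa/6$ and $\kappa/3$. Give each occurrence of a literal its own cell in the last layer. Call these cells *active*, and regard a clause $C$ as a set of three cells.

On every cell $c$, choose orthonormal vectors $f_c,f_c',g_c\perp e$, supported on $c$ and with entries $\pm|c|^{-1/2}$ there. Put $f_C=\sum_{c\in C}f_c$ and
$$A^{\rm sat}=\sum_C\Big(5\sum_{c\in C}f_cf_c^T-2f_Cf_C^T\Big)+2w\sum_{c\text{ active}}g_cg_c^T.$$

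Let $\Gamma$ be the $p\times p$ block diagonal matrix with $p/w$ blocks $\sigma\sigma^T/w$, where $\sigma\in\{\pm1\}^w$ has sum zero. It is a centered projection with diagonal entries $1/w$. For an active cell $c$, let $E_c$ be its $n\times p$ coordinate inclusion. For a variable $x$, let $W_x^+$ and $W_x^-$ be the sums of $E_c\Gamma$ over its positive and negative occurrences. Put
$$B^{\rm sat}=\sum_x\big(W_x^+W_x^{+T}+W_x^-W_x^{-T}-2W_x^+W_x^{-T}-2W_x^-W_x^{+T}\big).$$
Both $A^{\rm sat}$ and $B^{\rm sat}$ have norm $O(1)$. They annihilate all vectors that are constant on cells.

Let $u$ take the values $\pm27j$, $1\le j\le256$, on the $512$ cells of layer $0$, and vanish elsewhere. Set
$$\tilde A=360^2wL\,A^{\rm pin}+A^{\rm sat},\qquad B=B^{\rm pin}+B^{\rm sat}+ue^T+eu^T.$$
Finally, obtain $A$ from $\tilde A-(ue^T+eu^T)/(2n)$ by setting its diagonal to zero.

The removed diagonal has $1$-norm $O(L\kappa)=o(m)$, as does $\operatorname{diag}\tilde A$. Also $Be=nu$ and $\|\operatorname{diag}B\|_\infty=O(1)$. By (3), uniformly over all splittings and feasible points,
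$$\langle A,Y\rangle=\langle\tilde A,Y\rangle-u^TXu+o(m).\tag{13}$$
We have $\|A\|=O(L)$. Each summand of $B$ has bounded factorization norm, so $\gamma(B)=O(1)$. Moreover, $e^TAe=O(L\kappa)$ and $\bar\mu=(e^TAe)(e^TBe-\operatorname{Tr}B)/(n(n-1))$. Thus
$$\Delta=O(L^2m),\qquad\bar\mu=o(m),\qquad\|u\|_2^2=\Theta(m).\tag{14}$$

### 4.3 The bounds in the two cases

**Lemma 4.4.** *If the formula is satisfiable, some splitting with $B_2=0$ satisfies*
$$\mu(S)\ge-\|u\|_2^2-\rho m/24-o(m).$$

*Proof.* Fix a satisfying assignment. Let $d=15$ on the cells of false literals and $d=0$ elsewhere. If $x$ is true, adding $3W_x^-W_x^{-T}$ to its summand in $B^{\rm sat}$ gives $(W_x^+-2W_x^-)(W_x^+-2W_x^-)^T$. The other case is symmetric. Since $\|W_x^\pm\|^2\le5$, we have $B^{\rm sat}+\operatorname{Diag}(d)\succeq0$. We use the splitting with
$$B_1=B^{\rm pin}+B^{\rm sat}+\operatorname{Diag}(d)\succeq B^{\rm pin},\qquad B_2=0.$$

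Choose one true cell from each clause. Let $\mathcal T$ be the set of chosen cells, and put $D=5\sum_{c\in\mathcal T}\operatorname{Diag}(e_c)$. The matrix
$$\begin{pmatrix}8&-2&-2\\-2&3&-2\\-2&-2&3\end{pmatrix}$$
has eigenvalues $0,5,9$, and $\operatorname{Diag}(e_c)\succeq f_cf_c^T+e_ce_c^T/p$. Therefore
$$\tilde A+D\succeq360^2wL\,A^{\rm pin}+\frac5p\sum_{c\in\mathcal T}e_ce_c^T.$$

Consider any feasible point, and define the probability vectors $\pi_c=X^Te_c/p$. Since $Y_1\succeq XB^{\rm pin}X^T$,
$$\langle\tilde A,Y_1\rangle\ge360^2wL\Phi-5p\sum_{c\in\mathcal T}\big(\pi_c^T\operatorname{diag}B_1-\pi_c^TB^{\rm pin}\pi_c\big).$$
Let $\omega_c$ be the mass of $\pi_c$ outside $c$. The Gram vectors of $B^{\rm pin}$ are constant on $c$ and have squared length at most two. Their variance under $\pi_c$ is thus at most $8\omega_c$. The diagonal of $B_1-B^{\rm pin}$ equals $1/w$ on $c$ and is at most $16$ everywhere. So each bracket is at most $1/w+24\omega_c$. By Lemma 4.3,
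$$\begin{aligned}\langle\tilde A,Y_1\rangle&\ge360^2wL\Phi-2m/w-120r_L\\
&\ge360^2wL\Phi-720\sqrt{Lm\Phi}-2m/w-360r_0\ \ge\ -3m/w-360r_0.\end{aligned}$$
Also $\langle\tilde A,Y\rangle=\langle\tilde A,Y_1\rangle+o(m)$, and
$$-u^TXu=-\|u\|_2^2+\tfrac12\sum_{k,j}X_{kj}(u_k-u_j)^2\ge-\|u\|_2^2+360r_0.$$
Now use (13) and $w\ge72/\rho$. □

**Lemma 4.5.** *If every assignment violates at least a $\rho$ fraction of the clauses, then*
$$\mu^*\le-\|u\|_2^2-\rho m/12+o(m).$$

*Proof.* Fix any splitting, with parts $B_1,B_2$ and diagonal shift $d$. We construct a feasible point in which $X$ is the averaging projection of the partition into cells. Put $v_{ic}=\langle B_i,P_c\rangle/|c|\ge0$, and let $d_c$ be the average of $d$ on $c$. The matrices $Y_i=XB_iX+Z_i$ are feasible whenever $Z_i$ is centered and PSD, with diagonal $v_{ic}$ on each cell $c$. Then
$$Y=XBX+Z_1-Z_2-\sum_cd_cP_c,\qquad\langle\tilde A,XBX\rangle=0.$$

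Let $v_C=\min_{c\in C}v_{1c}$. Start with
$$Z_1=p\sum_Cv_Cf_Cf_C^T,\qquad Z_2=p\sum_{c\text{ active}}v_{2c}g_cg_c^T.$$
Complete both diagonals by adding nonnegative multiples of the matrices $f_c'f_c'^T$, which $\tilde A$ annihilates.

For an active cell, pairing the splitting identity with $P_c$ gives $p/w=pv_{1c}-pv_{2c}-(p-1)d_c$. Hence
$$-2(1+v_{2c})\le d_c\le2v_{1c}.\tag{15}$$
We have $f_C^T\tilde Af_C=-3$. On active cells, $g_c^T\tilde Ag_c=2w$ and $\langle\tilde A,P_c\rangle=3+2w$. On the other cells, $\langle\tilde A,P_c\rangle=0$. Using (15) and $pw\ge6+4w$, we get
$$\langle\tilde A,Y\rangle\le-p\sum_C\Big(v_C+w\sum_{c\in C}v_{2c}\Big)+O(\kappa)\le-p\sum_C\min_{c\in C}y_c+O(\kappa),\tag{16}$$
where $y_c=v_{1c}+wv_{2c}$.

Let $c,c'$ be opposite occurrences of a variable, and put $\Psi=(E_c+E_{c'})\Gamma(E_c+E_{c'})^T$. Then $0\preceq\Psi\preceq2(P_c+P_{c'})$. Pairing the splitting identity with $\Psi$ and using (15) gives
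$$-\frac{2p}w=\langle B,\Psi\rangle\ge-2p(v_{2c}+v_{2c'})-\frac pw(d_c+d_{c'})\ge-\frac{2p}w(y_c+y_{c'}).$$
Thus $y_c+y_{c'}\ge1$. The literals with $y_c<1/2$ are therefore consistent, and some assignment makes all of them true.

This assignment violates at least $\rho\kappa/6$ clauses. In each of them, $\min_{c\in C}y_c\ge1/2$. By (16), $\langle\tilde A,Y\rangle\le-\rho m/12+O(\kappa)$, uniformly in the splitting. Since $Xu=u$, the claim follows from (13). □

*Proof of Theorem 4.1.* The instance is constructed in polynomial time. By Lemmas 4.4 and 4.5, the two cases are separated by a gap of $\rho m/24-o(m)$ around a known threshold. Since $\Delta=O(L^2m)$ and $L=O(\log^*n)$, this proves (i).

By (14), $\bar\mu-\mu^*$ is at most $\|u\|_2^2+\rho m/24+o(m)$ in the first case. It is at least $\|u\|_2^2+\rho m/12-o(m)$ in the second. The ratio is bounded away from one, which proves (ii).

After negating $A$ and $B$, the splitting in Lemma 4.4 is a sum-matrix splitting, while Lemma 4.5 covers all splittings. This proves the last assertion. □

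## 5 Conclusions

For the basic relaxation, a splitting within $\varepsilon\Delta$ of the strongest can be found in polynomial time for every fixed $\varepsilon$. When diagonal shifts are allowed, a tower of height polynomial in $1/\varepsilon$ is sufficient and, under the hypothesis of Corollary 4.2, necessary. The algorithm is thus a theoretical one. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time selection rule, including trace minimization, has error $o(\Delta/(\log^*n)^2)$ on all instances.

Three questions remain. The exponent in the height of the tower is not determined. Our lower bound does not cover PSD splittings without shifts, where a faster scheme may exist. Finally, we have not treated the additional cuts in the full models of [13, 14], or the eigenspace relaxation of [11].

## References

[1] N. Alon, E. Fischer, M. Krivelevich and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 20:451–476, 2000.

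[2] S. Arora, A. Frieze and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 92:1–36, 2002.

[3] A. Billionnet, S. Elloumi and M.-C. Plateau. Improving the performance of standard solvers for quadratic 0-1 programs by a tight convex reformulation: the QCR method. *Discrete Applied Mathematics*, 157:1185–1197, 2009.

[4] I. Bomze and M. Locatelli. Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches. *Computational Optimization and Applications*, 28:227–245, 2004.

[5] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer and J. Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. *Journal of the ACM*, 52:538–551, 2005.

[6] Y. Ding and H. Wolkowicz. A low-dimensional semidefinite relaxation for the quadratic assignment problem. *Mathematics of Operations Research*, 34:1008–1022, 2009.

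[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[8] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19:175–220, 1999.

[9] W. T. Gowers. Lower bounds of tower type for Szemerédi's uniformity lemma. *Geometric and Functional Analysis*, 7:322–337, 1997.

[10] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] E. de Klerk, R. Sotirov and U. Truetsch. A new semidefinite programming relaxation for the quadratic assignment problem and its computational perspectives. *INFORMS Journal on Computing*, 27:378–391, 2015.

[12] H. Mittelmann and J. Peng. Estimating bounds for quadratic assignment problems associated with Hamming and Manhattan distance matrices based on semidefinite programming. *SIAM Journal on Optimization*, 20:3408–3426, 2010.

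[13] J. Peng, H. Mittelmann and X. Li. A new relaxation framework for quadratic assignment problems based on matrix splitting. *Mathematical Programming Computation*, 2:59–77, 2010.

[14] J. Peng, T. Zhu, H. Luo and K.-C. Toh. Semi-definite programming relaxation of quadratic assignment problems based on nonredundant matrix splitting. *Computational Optimization and Applications*, 60:171–198, 2015. Numbering refers to the preprint of May 3, 2013.

[15] N. Stott. Maximal lower bounds in the Löwner order. arXiv:1612.05664, 2016.

[16] B. Szegedy. Limits of kernel operators and the spectral regularity lemma. *European Journal of Combinatorics*, 32:1156–1167, 2011.

[17] Q. Zhao, S. Karisch, F. Rendl and H. Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. *Journal of Combinatorial Optimization*, 2:71–109, 1998.

## Appendix 1: Proof of Lemma 3.2

For each $k$, some $l\ne k$ has $t_l\le2m$. Testing on the difference of the corresponding unit vectors gives $t_k\ge-2\nu-2m\ge-\kappa$. The two norm bounds follow.

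Let $H=\{k:t_k>\kappa\}$, with complement $J$. Then
$$|H|\le nm/\kappa\le n/2,\qquad\|t_J\|_2^2\le\kappa nm.$$
Take a unit vector $x\perp e$ and put $\xi=\|x_H\|_2$. Its projection $y=P_Jx$ equals $x_J+\alpha e_J$, where $\alpha=e^Tx_H/|J|$. We have
$$y\perp e,\qquad\|y\|_2\le1,\qquad|\alpha|\le2\sqrt{|H|}\,\xi/n,\qquad\|x-y\|_2\le\sqrt2\,\xi.$$
Therefore $y^TNy\le x^TNx+3\nu\xi$, and
$$y^T\operatorname{Diag}(t)y-x^T\operatorname{Diag}(t_J)x=2\alpha t_J^Tx+\alpha^2e^Tt_J\le4m\xi+2m\xi^2\le6m\xi.$$
The choice of $\kappa$ gives $3(\nu+2m)\xi\le\theta m+\kappa\xi^2$. Hence
$$0\le y^T(\operatorname{Diag}(t)+N)y\le x^T(\operatorname{Diag}(t_J)+N)x+\theta m+\kappa\xi^2=x^T(\operatorname{Diag}(t')+N)x.\qquad\square$$
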